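# Three-Point Parametric Correlations in Ballistic Cavities: A Brownian Motion Model with a Negative Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Macêdo's Gaussian Ω-matrix model of a ballistic cavity, a perturbation $\delta u$ is represented by a Brownian time $\tau=\delta u^2$. This prescription fails when three values of $u$ are compared. We show, for $\beta=1,2,4$, that polynomial observables at three values are correlated exactly as for three Brownian motions issued from one equilibrium configuration, with the middle motion run backwards. For $\beta=2$ and square matrices we express the three-point function of resolvents through products of one compact and one non-compact integral over $3\times3$ matrices. This holds for every $N\ge2$ and in the hard-edge limit. A subsequent hydrodynamic limit gives a rational formula for the third cumulant of the conductance. At equally spaced values of $u$ it changes sign, which it cannot do when all three times are non-negative.

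## I. Introduction

Dyson's Brownian motion [1] describes how a random spectrum responds to a perturbation, provided that the fictitious time is identified with $\delta u^2$ [2]. Macêdo [3] applied this idea to a ballistic cavity. He wrote the transmission eigenvalues as $1/(1+\nu_i^2)$ and let the $\nu_i$ be the singular values of a diffusing Ω-matrix. For $\beta=2$ he found the two-point function at the hard edge. In the hydrodynamic limit he found a squared Lorentzian for the conductance correlator.

These results compare two values of $u$. With three values $u_1<u_2<u_3$ a difficulty appears: Brownian times add, whereas $(u_3-u_1)^2$ exceeds $(u_3-u_2)^2+(u_2-u_1)^2$. What are the correlations of a smoothly perturbed Ω-matrix at three values of the parameter, and does the Brownian motion still determine them?

The exact results known to us leave this open. The supersymmetric calculation of Ref. [4] and the chiral two-matrix model of Ref. [5] concern two values. Multi-time formulas for chains of matrices [6] describe the Markov process, with additive times. Correlations at any number of values are known for the determinant of a chiral pencil [7], but this probes only the point $\nu=0$.

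We find that the Brownian motion suffices if it is allowed to branch, with branch $a$ run for the time

$$t_a=(u_a-u_b)(u_a-u_c),\qquad \{a,b,c\}=\{1,2,3\}.\tag{1}$$

The middle time is negative. Coupling several matrices through a central one is a device from Kazakov's solution of the Potts model [8]. The difficulty here is that the conductance cannot be evolved backwards by itself. We avoid this by splitting the three-point function into compact and non-compact factors, which remain finite at the times (1). Such a splitting was found for two-point functions by Splittorff and Verbaarschot [9]. The factors are matrix integrals of the kind used for moments of characteristic polynomials [10].

Section II proves the branching rule for $\beta=1,2,4$. The later sections are restricted to $\beta=2$ and Laguerre index $\alpha=0$. Section III gives the three-point function at finite $N$, and Section IV rescales it at the hard edge. Section V treats the conductance in the hydrodynamic limit, and Section VI is a summary. All statements concern the Gaussian Ω-matrix model.

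## II. Ω-Matrices at Three Values of the Parameter

An Ω-matrix is determined by its off-diagonal block $y$. This block is complex symmetric, complex, or complex self-dual for $\beta=1,2,4$. In equilibrium it is a centred isotropic Gaussian matrix. Let $\lambda_1,\dots,\lambda_N$ be the eigenvalues of $y^\dagger y$, with doublets counted once. The Brownian motion of Ref. [3] at $\alpha=0$ is the motion of these eigenvalues when $y$ performs an Ornstein–Uhlenbeck process.

Consider three jointly Gaussian equilibrium matrices $y_1,y_2,y_3$. Corresponding real coordinates of $y_a$ and $y_b$ have correlation coefficient $r_{ab}>0$, and different coordinates are independent. The matrix $C=(r_{ab})$ may be singular. Put

$$x_a=\frac{r_{ab}r_{ac}}{r_{bc}},\qquad X=\mathrm{diag}(x_1,x_2,x_3),\tag{2}$$

so that $x_ax_b=r_{ab}^2$ for $a\ne b$. The main example is the smooth family

$$y(u)=y'\cos(u/\sqrt N)+y''\sin(u/\sqrt N),\tag{3}$$

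with $y',y''$ independent. For $y_a=y(u_a)$ one has $x_a=1-t_a/N+O(N^{-2})$, with $t_a$ given by (1).

Let $\mathcal H_d$ be the space of symmetric polynomials in the $\lambda_i$ of degree at most $d$ that are orthogonal, in equilibrium, to those of lower degree. An element $f\in\mathcal H_d$ is a polynomial of degree at most $2d$ in the coordinates of $y$.

It is orthogonal to every polynomial in these coordinates of degree below $2d$. Indeed, averaging such a polynomial over the unitary symmetry group of the ensemble gives a symmetric polynomial in the $\lambda_i$ of degree below $d$. Hence $f$ is a combination of Wick monomials of degree exactly $2d$. In particular, the Brownian motion multiplies $\mathcal H_d$ by $x^d$, where $x\le1$ is the squared correlation coefficient of $y$ over the elapsed time.

Now take $f_a\in\mathcal H_{d_a}$. The average of a product of Wick monomials is a sum over the pairings that join different factors [11]. With three factors, the number of pairs joining $a$ to $b$ is forced to be $d_a+d_b-d_c$. Each such pair carries a factor $r_{ab}$, and $\prod_{a<b}r_{ab}^{\,d_a+d_b-d_c}=\prod_ax_a^{d_a}$. This proves the branching rule.

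**Theorem 1.** *For $\beta=1,2,4$ and $f_a\in\mathcal H_{d_a}$,*

$$\Big\langle\prod_{a=1}^3f_a(y_a)\Big\rangle=\Big\langle\prod_{a=1}^3x_a^{d_a}f_a(y)\Big\rangle ,\tag{4}$$

*where $y$ is a single equilibrium matrix.*

If all $x_a\le1$, Eq. (4) describes three independent Brownian motions with a common starting point. The Markov chain is the case $x_2=1$. The family (3) has $x_2>1$ for large $N$.

## III. The Exact Three-Point Function

From now on $y$ is a complex $N\times N$ matrix with density proportional to $e^{-\mathrm{tr}\,y^\dagger y}$, and $N\ge2$. For $z\in\mathbb C$ and $w>0$ define

$$R(z,w)=\prod_i\frac{z+\lambda_i}{w+\lambda_i},\qquad K(z,w)=\langle R(z,w)\rangle,\qquad \Phi(z,w)=\frac{R-K}{z-w}.$$

At $z=w$, $\Phi$ is the fluctuating part of $\mathrm{tr}\,(w+y^\dagger y)^{-1}$. We shall compute

$$J=\Big\langle\prod_{a=1}^3\Phi(z_a,w_a;y_a)\Big\rangle .$$

At $z_a=w_a$ this is the third joint cumulant of three resolvent traces. We write $\Delta(z)=\prod_{a<b}(z_b-z_a)$, and regard $z$ and $w$ as diagonal matrices when convenient.

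### A. Particle–hole expansion

Let $L_n$ be the Laguerre polynomials, and set

$$\ell_n(z)=L_n(-z)=\oint\frac{dP}{2\pi i}\,e^{zP}\frac{(1+P)^n}{P^{n+1}},\qquad
h_n(w)=\int_0^\infty\frac{L_n(\lambda)e^{-\lambda}}{w+\lambda}d\lambda=\int_0^\infty\frac{e^{-wP}P^n\,dP}{(1+P)^{n+1}}.\tag{5}$$

For $n\ge1$ we have $z\ell_n=(n+1)\ell_{n+1}-(2n+1)\ell_n+n\ell_{n-1}$. The same recurrence holds for $h_n$, with $w$ in place of $z$.

Given a function $\varphi(\lambda)$, take the polynomial of degree below $N$ that agrees with $\varphi$ at $\lambda_1,\dots,\lambda_N$. Let $\mathcal I[\varphi]$ be its value at $\lambda=-z$. Comparison at the points $z=-\lambda_i$ shows that

$$\frac{R-1}{z-w}=\mathcal I\Big[\frac1{w+\lambda}\Big].$$

By Cramer's rule, $\mathcal I[L_p]=\sum_{q<N}\chi_{pq}\ell_q(z)$. Here $\chi_{pq}$ is the Slater determinant $\det[L_n(\lambda_i)]_{n<N}$ with $L_q$ replaced by $L_p$, divided by the unmodified determinant.

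Such ratios of Slater determinants form an orthonormal basis of the symmetric polynomials, with multiples of Schur polynomials as leading terms. Therefore $\chi_{pq}\in\mathcal H_{p-q}$ for $p\ge N$, while $\chi_{pq}$ is a Kronecker delta for $p<N$. Averaging and using the Christoffel–Darboux formula gives

$$K=1+(z-w)\sum_{q<N}\ell_q(z)h_q(w)=N\big[\ell_N(z)h_{N-1}(w)-\ell_{N-1}(z)h_N(w)\big].\tag{6}$$

### B. Coincident matrices

Suppose first that $y_1=y_2=y_3$, and denote the corresponding $J$ by $J^0$. Write $R_a=R(z_a,w_a)$, $K_{ab}=K(z_a,w_b)$ and $d_{ab}=z_a-w_b$. We use the known formula for unitary ensembles [12],

$$\langle R_1\cdots R_k\rangle=\frac{\det[K_{ab}/d_{ab}]_{a,b\le k}}{\det[1/d_{ab}]_{a,b\le k}}.$$

Put $\delta_{ab}=(z_a-z_b)(w_a-w_b)=d_{aa}d_{bb}-d_{ab}d_{ba}$ and $\delta=\delta_{12}\delta_{13}\delta_{23}=\Delta(z)\Delta(w)$. Cauchy's determinant then gives

$$\langle R_1R_2\rangle=\frac{d_{11}d_{22}K_{12}K_{21}-d_{12}d_{21}K_{11}K_{22}}{\delta_{12}},\qquad
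\langle R_1R_2R_3\rangle=-\frac{\prod_{a,b}d_{ab}}{\delta}\det\Big[\frac{K_{ab}}{d_{ab}}\Big].$$

For a permutation $\pi$ let $D_\pi=\prod_ad_{a\pi(a)}$. Denote the identity by $e$ and the two three-cycles by $\pm$. We claim that

$$\delta\,\Big\langle\prod_a(R_a-K_{aa})\Big\rangle=D_e\det[d_{ab}K_{ab}]-D_e(D_++D_-)\det[K_{ab}]\tag{7}$$

as an identity in nine independent variables $K_{ab}$. Compare the coefficients of $\prod_aK_{a\pi(a)}$.

- For $\pi=\pm$, both sides give $-D_eD_\mp$.
- For $\pi=(12)$, the left side gives $D_{(13)}D_{(23)}-d_{11}d_{22}\delta_{13}\delta_{23}=D_e(D_{(13)}+D_{(23)}-D_e)$. The right side gives $D_e(D_++D_--D_{(12)})$. These agree because $\det[d_{ab}]=0$. The other transpositions follow by symmetry.
- The coefficients for $\pi=e$ must then agree too, since both sides vanish when all $K_{ab}=1$.

By (6), the actual matrix $K_{ab}$ has rank at most two. Hence

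$$J^0=\frac{\det[(z_a-w_b)K(z_a,w_b)]}{\Delta(z)\Delta(w)}.\tag{8}$$

The entries of this determinant form a kernel of rank at most four. Indeed, the recurrence gives

$$\begin{aligned}\frac{(z-w)K}{N}={}&(N+1)(\ell_{N+1}h_{N-1}+\ell_{N-1}h_{N+1})-(N-1)(\ell_{N-2}h_N+\ell_Nh_{N-2})\\&+2N(\ell_{N-1}h_{N-1}-\ell_Nh_N)-2(\ell_Nh_{N-1}+\ell_{N-1}h_N).\end{aligned}$$

For $0\le i\le3$ introduce the differences

$$\ell^{(i)}=\sum_m(-1)^m\binom im\ell_{N+1-m},\qquad h^{(i)}=\sum_m(-1)^m\binom imh_{N-2+m}.$$

Their integral representations are those of $\ell_{N+1}$ and $h_{N-2}$ in (5), with an extra factor $(1+P)^{-i}$. In these variables $(z-w)K=N\sum_{i,j}\ell^{(i)}(A_N)_{ij}h^{(j)}$, where

$$A_N=\begin{pmatrix}0&0&2&-(N+1)\\0&2&-(N+5)&2(N+1)\\2&N-5&4&-(N+1)\\N-1&-2(N-1)&N-1&0\end{pmatrix}.\tag{9}$$

Rows and columns are numbered from $0$ to $3$. Let $[A_N]_{ij}$ be the minor obtained by deleting row $i$ and column $j$.

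We expand (8) by the Cauchy–Binet formula and write each resulting determinant as a matrix integral. Let $f=\det[\varphi_i(P_b)]/\Delta(P_1,P_2,P_3)$ be a function of the eigenvalues $P_b$ of a $3\times3$ matrix. The Harish-Chandra–Itzykson–Zuber formula [13], combined with Weyl integration, gives

$$\int_{P>0}e^{-\mathrm{tr}\,wP}f(P)\frac{dP}{\pi^3}=-\frac{\det[\int_0^\infty e^{-w_aP}\varphi_i\,dP]}{\Delta(w)},$$

$$\int_{U(3)}e^{\mathrm{tr}\,zU}f(U)\det U^3\,dU=-\frac{2\det[\oint e^{z_aP}\varphi_i\,dP/2\pi i]}{\Delta(z)}.$$

On the left, $dP$ is Lebesgue measure on Hermitian matrices and $dU$ is normalized Haar measure. Let $e_k$ denote the $k$th elementary symmetric function of the eigenvalues. Then

$$\det[(1+P_b)^{-i}]_{i\ne3-k}=-e_k\big((1+P)^{-1}\big)\,\Delta(P_1,P_2,P_3)\det(1+P)^{-2}.$$

It follows that

$$J^0=\frac{N^3}2\sum_{j,k=0}^3[A_N]_{3-j,3-k}\,F_j^0(z)B_k^0(w).\tag{10}$$

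Here $F_j^0$ and $B_k^0$ are the values, when all $r_{ab}=1$, of

$$F_j=\int_{U(3)}e^{\mathrm{tr}\,zU}\Big(\frac{\det(1+C\circ U)}{\det U}\Big)^{N-1}e_j(\sigma(U))\,dU,\tag{11}$$

$$B_k=\int_{P>0}e^{-\mathrm{tr}\,wP}\frac{\det P^{N-2}}{\det(1+C\circ P)^{N+1}}\,e_k(\sigma(P))\,\frac{dP}{\pi^3}.\tag{12}$$

The symbol $\circ$ is the entrywise product, and

$$\sigma(P)=(1+C\circ P)^{-1}\big(1+(1-X)\,\mathrm{diag}\,P\big).$$

### C. Distinct matrices

For scalar $P\ge0$ put $s=P/(1+P)$, and let $E_s(\lambda)=\sum_ps^pL_p(\lambda)=(1+P)e^{-\lambda P}$. Define $\Xi(z,s)=\mathcal I[E_s]-\langle\mathcal I[E_s]\rangle$. Then

$$\Phi(z,w)=\int_0^\infty e^{-wP}(1-s)\,\Xi(z,s)\,dP,\qquad \Xi(z,s)=\sum_{q<N\le p}s^p\ell_q(z)\chi_{pq}.$$

For complex $P$, Newton's interpolation formula bounds $\mathcal I[E_s]$ by a polynomial in $|P|$ and $\mathrm{tr}\,y^\dagger y$, times $\exp[\max(0,-\mathrm{Re}\,P)\,\mathrm{tr}\,y^\dagger y]$. Consequently

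$$H(z,s)=\Big\langle\prod_a\Xi(z_a,s_a;y_a)\Big\rangle$$

is a polynomial in $z$ and is holomorphic in $s$ near $[0,1)^3$. Moreover,

$$J=\int_{(0,\infty)^3} H(z,s)\prod_ae^{-w_aP_a}(1-s_a)\,dP_a.\tag{13}$$

Let $V$ be the operator on polynomials that multiplies $\prod_a\ell_{q_a}(z_a)$ by $\prod_ax_a^{-q_a}$. Apply Theorem 1 to each Taylor coefficient of $H$. For $s$ near zero this gives

$$H(z,s)=(VH^0)(z,xs),\qquad xs=(x_1s_1,x_2s_2,x_3s_3),\tag{14}$$

where $H^0$ refers to coincident matrices. We now carry out this operation on the two factors in (10).

*The non-compact factor.* In $B_k^0$ write $P_{ab}=\sqrt{P_aP_b}\,\Gamma_{ab}$, where $\Gamma>0$ has unit diagonal. Then $dP=d\Gamma\prod_aP_a^2dP_a$. Let $Q(s)=1+s^{1/2}(\Gamma-1)s^{1/2}$. The integral $B_k^0$ takes the form (13), with $H$ replaced by

$$\psi_k(s)=(s_1s_2s_3)^N\int\frac{\det\Gamma^{N-2}}{\det Q(s)^{N+1}}\,e_k\big(Q(s)^{-1}(1-s)\big)\frac{d\Gamma}{\pi^3}.$$

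The integrand is rational in $s$, because $Q(s)$ is conjugate to $1+s(\Gamma-1)$ by a diagonal matrix. By uniqueness of the Laplace transform, $H^0$ is given by (10) with $\psi_k$ in place of $B_k^0$.

Since $\sqrt{x_ax_b}=r_{ab}$, we have

$$Q(xs)=(1-s)^{1/2}(1+C\circ P)(1-s)^{1/2},\qquad 1-x_as_a=(1-s_a)\big(1+(1-x_a)P_a\big).$$

The matrix $C\circ P$ is positive semidefinite by Schur's product theorem. Hence $\psi_k(xs)$ is analytic on all of $[0,1)^3$, *even if some $x_a$ exceeds one*. Equation (14) therefore extends to this whole domain. The same two identities show that inserting $\psi_k(xs)$ in (13) gives $(x_1x_2x_3)^NB_k$.

*The compact factor.* Consider

$$\sum_j\varepsilon^j\det(1+U)^{N-1}e_j\big((1+U)^{-1}\big)=\det(1+U)^{N-2}\det(1+U+\varepsilon).$$

In the last determinant write the diagonal entry $\varepsilon$ as $\varepsilon[(1+U_{aa})-U_{aa}]$. Expansion gives a sum of terms

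$$m(U)\prod_aU_{aa}^{i_a}(1+U_{aa})^{j_a}.$$

Here $m$ is a monomial in the off-diagonal entries. It has the same degree $n_a$ in row $a$ and in column $a$, and $n_a+i_a+j_a=N-1$.

Haar measure is invariant under diagonal unitaries. So only monomials of degree $N-1$ in every row survive integration against $\det U^{1-N}$. This selects the coefficient of $U_{aa}^{j_a}$ in $e^{z_aU_{aa}}(1+U_{aa})^{j_a}$, which is $\ell_{j_a}(z_a)$. Thus $V$ multiplies the contribution of the term by

$$\prod_ax_a^{-j_a}=(x_1x_2x_3)^{1-N}\prod_ax_a^{n_a+i_a}.$$

The last product also arises if we multiply each off-diagonal $U_{ab}$ by $r_{ab}$ and each factor $U_{aa}$ by $x_a$, leaving the factors $1+U_{aa}$ unchanged. This substitution turns the generating polynomial into $\det(1+C\circ U)^{N-1}\det(1+\varepsilon\sigma(U))$. Hence $VF_j^0=(x_1x_2x_3)^{1-N}F_j$.

Combining the two factors gives the main result of this section.

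**Theorem 2.** *Let $\beta=2$, $\alpha=0$, $N\ge2$ and $w_a>0$. For every correlation matrix $C$ with positive entries,*

$$J=\frac{N^3}{2}\,x_1x_2x_3\sum_{j,k=0}^3[A_N]_{3-j,3-k}\,F_j(z)\,B_k(w),\tag{15}$$

*with $A_N$, $F_j$ and $B_k$ given by (9), (11) and (12).*

## IV. Rescaling at the Hard Edge

Let $\mathcal T$ be the cone of triples $t$ such that $t_a+t_b=|u_a-u_b|^2$ for some points $u_1,u_2,u_3$ of the plane. It contains the triples (1) and all non-negative triples. Suppose that

$$N(1-r_{ab}^2)\to t_a+t_b\quad(a\ne b),\qquad t\in\mathcal T,\tag{16}$$

so that $N(1-x_a)\to t_a$. Every $t\in\mathcal T$ occurs, for example with $r_{ab}=\exp(-|u_a-u_b|^2/2N)$. With $t$ regarded as a diagonal matrix, define

$$M(P)=P^{-1}(1+t\,\mathrm{diag}\,P),$$

$$\mathcal F_j=\int_{U(3)}e^{\mathrm{tr}[zU+M(U)]}e_j(M(U))\,dU,\qquad
\mathcal B_k=\int_{P>0}e^{-\mathrm{tr}[wP+M(P)]}e_k(M(P))\frac{dP}{\pi^3\det P^3}.\tag{17}$$

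In (11) and (12) replace $z,w$ by $z/N,w/N$, and substitute $U\to NU$ and $P\to NP$. The first substitution is allowed because the integrand is holomorphic on $GL(3,\mathbb C)$. For each invertible $P$,

$$N\sigma(NP)\to M(P),\qquad \Big(\frac{\det(C\circ P+1/N)}{\det P}\Big)^N\to e^{\mathrm{tr}\,M(P)-\mathrm{tr}\,t}.\tag{18}$$

The convergence is uniform on $U(3)$.

On the cone $P>0$ we use Oppenheim's inequality [14], which says that $\det(C\circ Q)\ge\det Q$ for $Q>0$. Taking $Q=P+1/N$, we get for $N\ge12$

$$\Big(\frac{\det P}{\det(C\circ P+1/N)}\Big)^{N+1}\le\Big(1+\frac{\mathrm{tr}\,P^{-1}}{12}\Big)^{-12}.$$

Schur's product theorem gives $\|(C\circ P)^{-1}\|\le\|P^{-1}\|$. So $e_k(N\sigma(NP))\det P^{-3}$ is bounded by a constant times $(1+\mathrm{tr}\,P)^3(1+\mathrm{tr}\,P^{-1})^{12}$. Dominated convergence now yields

$$N^jF_j\to e^{-\mathrm{tr}\,t}\mathcal F_j,\qquad N^kB_k\to e^{\mathrm{tr}\,t}\mathcal B_k.$$

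Oppenheim's inequality and (18) also give

$$\mathrm{tr}\,M(P)\ge\mathrm{tr}\,P^{-1}+\mathrm{tr}\,t\qquad(P>0,\ t\in\mathcal T).\tag{19}$$

Thus $\mathcal B_k$ converges in spite of the negative time.

Finally, $N^{2-i-j}(A_N)_{ij}$ tends to the matrix with rows $(0,0,2,-1)$, $(0,2,-1,0)$, $(2,1,0,0)$ and $(1,0,0,0)$. Its minors are the limits of $N^{-j-k}[A_N]_{3-j,3-k}$. Evaluating them gives the central result of the paper.

**Theorem 3.** *Let $\beta=2$, $\alpha=0$ and $w_a>0$, and assume (16). Then $N^{-3}J(z/N,w/N)\to\mathcal J(z,w;t)$, where*

$$\begin{aligned}2\mathcal J={}&\mathcal F_3\mathcal B_0+\mathcal F_2\mathcal B_1-\mathcal F_1\mathcal B_2-\mathcal F_0\mathcal B_3-2(\mathcal F_2\mathcal B_0-\mathcal F_1\mathcal B_1+\mathcal F_0\mathcal B_2)\\&-4(\mathcal F_1\mathcal B_0-\mathcal F_0\mathcal B_1)-8\mathcal F_0\mathcal B_0 .\end{aligned}\tag{20}$$

*In particular, the third joint cumulant of the sums $\sum_i(w_a+N\lambda_i(y_a))^{-1}$ tends to $\mathcal J(w,w;t)$.*

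The diagonal entries in (17) can be integrated out. For $P>0$ put $p_a=(\Gamma^{-1})_{aa}$, and let $\gamma_I$ be the principal minor of $\Gamma^{-1}$ indexed by $I\subset\{1,2,3\}$. Then

$$\mathrm{tr}\,M=\sum_ap_a(P_a^{-1}+t_a),\qquad e_k(M)=\sum_{|I|=k}\gamma_I\prod_{a\in I}(P_a^{-1}+t_a).$$

The same formulas hold for $U$, with $q_a=|U_{aa}|^2$ in place of $p_a$ and with the principal minors $\tilde\gamma_I$ of $U^{-1}\mathrm{diag}\,U$. Integrating over the $P_a$, and over the phases of the rows of $U$, gives

$$\begin{aligned}\mathcal B_k&=\int\frac{d\Gamma}{\pi^3\det\Gamma^3}\sum_{|I|=k}\gamma_I\prod_{a\in I}(-\partial_{p_a})\prod_{a=1}^32K_0(2\sqrt{w_ap_a})\,e^{-t_ap_a},\\
\mathcal F_j&=\int dU\sum_{|I|=j}\tilde\gamma_I\prod_{a\in I}\partial_{q_a}\prod_{a=1}^3I_0(2\sqrt{z_aq_a})\,e^{t_aq_a}.\end{aligned}\tag{21}$$

Each branch thus carries a particle $p_a\ge1$ and a hole $q_a\le1$, with the weight $e^{-t_a(p_a-q_a)}$ familiar from the two-point function of Ref. [3]. Bessel's equation shows that

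$$\partial_{t_a}\mathcal J=(\partial_{z_a}z_a\partial_{z_a}-\partial_{w_a}w_a\partial_{w_a})\mathcal J .\tag{22}$$

Differentiation under the integral sign is justified by (19).

For the initial value, put $\zeta=2\sqrt z$ and $\omega=2\sqrt w$. Substituting $P\to NP$ in (5) shows that $\mathcal J(z,w;0)$ is given by (8), with $K$ replaced by

$$\mathcal K=\zeta I_1(\zeta)K_0(\omega)+\omega I_0(\zeta)K_1(\omega).\tag{23}$$

## V. The Three-Point Formula for the Conductance

In the notation of Ref. [3], $N\lambda_i=\Lambda^2\nu_i^2/4$, where $\Lambda=\pi\rho_0$ and $\rho_0$ is the bulk density of the $\nu_i$. In the units of (3), the correlation parameter of the squared Lorentzian is $\mathcal E_c=\sqrt\Lambda$. We consider the observables

$$g_\eta=\sum_i\frac{\eta}{\eta^2+\nu_i^2},\qquad \eta>0,$$

of which $g=g_1$ is the conductance. The hydrodynamic limit is $\Lambda\to\infty$, taken after $N\to\infty$, with $t=\Lambda\theta$ and $\theta\in\mathcal T$ fixed.

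For $\zeta_a,\omega_a>0$ define $G$ by

$$\mathcal J=G(\zeta,\omega,t)\prod_a\frac{e^{\zeta_a-\omega_a}}{\sqrt{\zeta_a\omega_a}}.$$

By Theorem 3, the limit as $N\to\infty$ of the third cumulant of the $g_{\eta_a}(y_a)$ is

$$\kappa_3=\frac{\Lambda^3}{64}\,G(\Lambda\eta,\Lambda\eta,\Lambda\theta).\tag{24}$$

We first show that $G$ has an asymptotic expansion. Scale $(\zeta,\omega,t)$ by $\Lambda$.

In $\mathcal B_k$, the substitution $P\to P/\Lambda$ makes the exponent $-\Lambda\,\mathrm{tr}[wP+M(P)]$. Inequality (19) is an equality for diagonal $P$. Therefore $\mathrm{tr}[wP+M(P)]$ has a unique, non-degenerate minimum at $P=w^{-1/2}$, with value $\sum_a(\omega_a+t_a)$.

In $\mathcal F_j$, the substitution $U\to\Lambda^{-1}z^{-1/2}U$ makes the exponent $\Lambda\sum_a(\zeta_a\mathrm{Re}\,U_{aa}+t_a|U_{aa}|^2)$. Unitarity gives

$$\sum_at_a(1-|U_{aa}|^2)=\tfrac12\sum_{a\ne b}(t_a+t_b)|U_{ab}|^2\ge0.$$

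So this exponent has a unique, non-degenerate maximum at $U=1$, with value $\Lambda\sum_a(\zeta_a+t_a)$.

Both integrals are nine-dimensional, and $j+k\le3$ in (20). Laplace's method therefore gives

$$G(\Lambda\zeta,\Lambda\omega,\Lambda t)=\Lambda^{-3}\big[G_0+\Lambda^{-1}G_1+O(\Lambda^{-2})\big].\tag{25}$$

The coefficients are real-analytic for $\zeta_a,\omega_a>0$ and $t\in\mathcal T$. The expansion may be differentiated in $\zeta$ and $\omega$, and along rays of $\mathcal T$.

At $t=0$ we can compute the coefficients from (8) and (23). The large-argument expansions of the Bessel functions give

$$\mathcal K=\frac{e^{\zeta-\omega}(\zeta+\omega)}{2\sqrt{\zeta\omega}}\Big(1+\frac1{8\zeta}-\frac1{8\omega}+O(\Lambda^{-2})\Big)$$

for arguments of order $\Lambda$. Expanding $\det[(\zeta_a^2-\omega_b^2)(\zeta_a+\omega_b)]$ by Cauchy–Binet, we find

$$G_0\big|_{t=0}=\frac{-8\,n(\zeta,\omega)}{\prod_{a<b}(\zeta_a+\zeta_b)(\omega_a+\omega_b)},\qquad
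G_1\big|_{t=0}=\sum_a\Big(\frac1{8\zeta_a}-\frac1{8\omega_a}\Big)G_0\big|_{t=0},\tag{26}$$

where

$$n=e_3(\omega)+e_1(\zeta)e_2(\omega)-e_2(\zeta)e_1(\omega)-e_3(\zeta).$$

Both coefficients vanish on the diagonal $\zeta=\omega$.

Next insert (25) into (22). With $\mathcal D_a=\partial_{t_a}-2\partial_{\zeta_a}-2\partial_{\omega_a}$, we obtain

$$\mathcal D_aG_0=0,\qquad \mathcal D_aG_1=\Big(\partial_{\zeta_a}^2-\partial_{\omega_a}^2+\frac1{4\zeta_a^2}-\frac1{4\omega_a^2}\Big)G_0 .$$

For small $t$, the first equation says that $G_0$ is its initial value evaluated at $(\zeta+2t,\omega+2t)$. In particular, $G_0$ vanishes on the diagonal. Integrating the second equation along characteristics in the diagonal gives

$$G_1=\sum_at_a(\partial_{\zeta_a}^2-\partial_{\omega_a}^2)G_0\qquad(\zeta=\omega).$$

The polynomial $n$ is antisymmetric under $\zeta\leftrightarrow\omega$ and has degree one in each variable. On the diagonal, $\partial_{\zeta_a}n=-(\zeta_b+\zeta_c)^2$. Hence, with $Y_{ab}=\zeta_a+\zeta_b+2(t_a+t_b)$,

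$$G_0=0,\qquad G_1=-32\sum_at_a\frac{Y_{ab}+Y_{ac}}{Y_{ab}^3Y_{ac}^3}\qquad(\zeta=\omega).$$

The $Y_{ab}$ are positive throughout $\mathcal T$. Analyticity along rays therefore extends these identities from small $t$ to the whole cone. Together with (24), this proves the following.

**Theorem 4.** *Let $\beta=2$ and $\alpha=0$, and fix $\eta_a>0$ and $\theta\in\mathcal T$. Take $N\to\infty$ under (16) with $t=\Lambda\theta$, and then $\Lambda\to\infty$. The third joint cumulant of the $g_{\eta_a}(y_a)$ is*

$$\kappa_3=-\frac1{2\Lambda}\sum_a\theta_a\frac{Y_{ab}+Y_{ac}}{Y_{ab}^3Y_{ac}^3}+O(\Lambda^{-2}),\qquad Y_{ab}=\eta_a+\eta_b+2(\theta_a+\theta_b).\tag{27}$$

For the conductance of the family (3), with the $u_a/\mathcal E_c$ fixed, put $Z_{ab}=1+(u_a-u_b)^2/\mathcal E_c^2$. Equation (27) becomes

$$\langle\delta g(u_1)\delta g(u_2)\delta g(u_3)\rangle=-\frac{1}{64\pi\rho_0}\sum_a\frac{(u_a-u_b)(u_a-u_c)}{\mathcal E_c^2}\,\frac{Z_{ab}+Z_{ac}}{Z_{ab}^3Z_{ac}^3}+O(\rho_0^{-2}).\tag{28}$$

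This is the three-point counterpart of the squared Lorentzian $1/(16Z_{12}^2)$.

As an application, take equally spaced values and set $d=\delta u^2/\mathcal E_c^2$. Then $\theta=(2d,-d,2d)$, and

$$\langle\delta g(-\delta u)\,\delta g(0)\,\delta g(\delta u)\rangle=\frac{3d\,(18d^3+8d^2-2d-1)}{32\pi\rho_0\,(1+d)^5(1+4d)^3}+O(\rho_0^{-2}).\tag{29}$$

The cubic has exactly one positive root, $d\approx0.345$. The leading term is therefore negative for small $\delta u$ and positive beyond $\delta u\approx0.59\,\mathcal E_c$.

If all $\theta_a\ge0$, every term of (27) is non-positive. So no choice of times in the Markov model, or in a branching version of it with forward times, can reproduce the positive part of (29).

## VI. Summary and Conclusions

For $\beta=1,2,4$, the Brownian motion of Ω-matrices determines the correlations of polynomial observables at three values of a smooth perturbation. It must be run on three branches, for the times (1). For $\beta=2$ and $\alpha=0$ we have evaluated the three-point function of resolvents at finite $N$ and at the hard edge. In the hydrodynamic limit the negative time shows itself as a change of sign in the third cumulant of the conductance.

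The branching construction stops at three values. For four points on a tree, whatever the signs of the edge lengths, two of the three sums $\tau_{12}+\tau_{34}$, $\tau_{13}+\tau_{24}$, $\tau_{14}+\tau_{23}$ are equal. For $\tau_{ab}=(u_a-u_b)^2$ the first two differ by $2(u_1-u_4)(u_3-u_2)$, and similarly for the other pairs. No tree therefore reproduces even the pair correlations at four distinct values.

We have not obtained the analogue of (15) for $\beta=1,4$, since the determinantal identity (8) is special to $\beta=2$. Nor do we claim that (28), which is of order $1/\rho_0$, carries over unchanged to the S-matrix ensemble of a cavity.

## References

[1] F. J. Dyson, J. Math. Phys. **3**, 1191 (1962).

[2] B. D. Simons and B. L. Altshuler, Phys. Rev. Lett. **70**, 4063 (1993); C. W. J. Beenakker, *ibid.* **70**, 4126 (1993); B. D. Simons, P. A. Lee and B. L. Altshuler, *ibid.* **72**, 64 (1994).

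[3] A. M. S. Macêdo, *A Brownian Motion Model of Parametric Correlations in Ballistic Cavities*, arXiv:cond-mat/9509172.

[4] A. V. Andreev, B. D. Simons and N. Taniguchi, Nucl. Phys. B **432**, 487 (1994).

[5] G. Akemann, P. H. Damgaard, J. C. Osborn and K. Splittorff, Nucl. Phys. B **766**, 34 (2007).

[6] B. Eynard and M. L. Mehta, J. Phys. A **31**, 4449 (1998); B. Eynard, arXiv:cond-mat/9801075.

[7] P. Braun, N. Hahn, D. Waltner, O. Gat and T. Guhr, arXiv:2112.14575; N. Hahn, M. Kieburg, O. Gat and T. Guhr, arXiv:2207.08612.

[8] V. A. Kazakov, Nucl. Phys. B (Proc. Suppl.) **4**, 93 (1988).

[9] K. Splittorff and J. J. M. Verbaarschot, Nucl. Phys. B **683**, 467 (2004).

[10] Y. V. Fyodorov, Nucl. Phys. B **621**, 643 (2002); Y. V. Fyodorov and E. Strahov, *ibid.* **647**, 581 (2002).

[11] S. Janson, *Gaussian Hilbert Spaces* (Cambridge University Press, 1997), Chap. 3.

[12] E. Strahov and Y. V. Fyodorov, Commun. Math. Phys. **241**, 343 (2003); A. Borodin, G. Olshanski and E. Strahov, Adv. Appl. Math. **37**, 209 (2006).

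[13] Harish-Chandra, Amer. J. Math. **79**, 87 (1957); C. Itzykson and J.-B. Zuber, J. Math. Phys. **21**, 411 (1980).

[14] R. A. Horn and C. R. Johnson, *Matrix Analysis* (Cambridge University Press, 1985), Secs. 7.5 and 7.8.
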